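\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RP}{\mathbb{RP}}

\begin{document}

\title{Exact Conditions for Policy Bifurcation\\ and the Memory Needed to Avoid It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safe reinforcement learning usually represents a policy by a continuous function, yet some tasks require a bifurcated, that is, discontinuous, policy. Zou et al.\ gave a sufficient condition for this in terms of noncontractible loops. We give a necessary and sufficient condition. To the safe set, the initial set and the goal we attach a number $e\in\{0,1,\dots,\infty\}$ that does not involve the dynamics. For every driftless system satisfying the Lie rank condition, a continuous safe policy with $r$ real memory states exists if and only if $r\ge e$. If the $m$ inputs command accelerations, the condition becomes $r+m\ge e$. This separates two mechanisms of bifurcation: tearing, which no memory removes, and linking, which enough memory does remove. Our main theorem determines how much is enough. On state manifolds of dimension $n\ge4$, for a goal ball and an initial set without cavities, $n-2$ memory states suffice whenever any number does, and some tasks need exactly $n-2$. Among polyhedral obstacles in $\R^n$, the requirement still grows linearly with $n$. For nonlinear systems with drift, we give a sharp dimension condition under which continuous feedback is equivalent to continuous open-loop planning. The loop test turns out to be exact in the plane. In dimension four, the need for bifurcation is undecidable and is not invariant under homeomorphisms.
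\end{abstract}

Safe reinforcement learning (RL) seeks a policy that completes a control task without violating state constraints. The policy is normally a neural network, so its action depends continuously on the state. If no continuous policy is feasible, training cannot succeed, whichever algorithm is used. A designer therefore needs to know which tasks admit a continuous policy.

Existing results mostly give obstructions. Zou et al.~\cite{zou} prove that no Lipschitz policy is feasible when the initial set contains a loop that cannot be contracted in the safe set and the goal contains no such loop. They call the resulting need for discontinuity \emph{policy bifurcation}. Wilson~\cite{wilson} shows that the basin of a stable equilibrium is a Euclidean space. Kvalheim and Koditschek~\cite{kk} and de Sa and Ames~\cite{desa} derive necessary conditions of Brockett type for safety, and Soh and Lim~\cite{soh} find a connectedness obstruction for generative policies. Farber~\cite{farber} characterizes continuous open-loop motion planning. In the positive direction, Montgomery and Sanfelice~\cite{ms} overcome the topology of a compact state manifold with one logic bit, which is allowed to jump. A survey is given in~\cite{jm}.

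This leaves two questions. When exactly must a safe policy bifurcate? And can a policy remain continuous by keeping internal memory, as a recurrent network does?

Consider a velocity-controlled drone near a ring-shaped obstacle. Its possible starting points lie on a closed curve that forms a Whitehead link with the ring. The curve can be contracted to the goal without touching the ring, so the loop test raises no objection. However, during any such contraction the curve passes through itself. Two flights then occupy the same point at the same time, which a Lipschitz feedback cannot arrange. One memory state removes the difficulty, because it can keep the two flights apart.

We show that the phenomenon in this example, together with the homotopy obstruction, accounts for all policy bifurcation in a broad class of robots, and we determine the memory it can require. Extra states are already known to help local stabilization~\cite{cp} and to enlarge the class of maps represented by neural differential equations~\cite{dupont,zhang}. To our knowledge, neither a sharp memory bound nor a lower bound growing with the dimension was known for safe control. Our realization argument builds on Agrachev and Caponigro~\cite{ac}. The topological tools are credited where they are used.

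\subsection*{Problem setting}

Consider a smooth system $\dot x=f(x,u)$ on an $n$-dimensional manifold. The action set $\mathcal U\subset\R^m$ is open and convex and contains $0$. A \emph{task} consists of a connected open safe set $\Omega=\{h<0\}$, a compact initial set $K\subset\Omega$, and a nonempty open goal $G\subset\Omega$. These are the sets $\mathrm X_{\rm cstr}$, $\mathrm X_{\rm init}$ and $\mathrm X_{\rm goal}$ of~\cite{zou}, with strict constraints. We call $G$ a \emph{ball} if it is diffeomorphic to $\R^n$.

A \emph{continuous policy with memory $r$} is a pair of continuous maps
\begin{equation}
u=\pi(t,x,z),\qquad \dot z=\kappa(t,x,z),\qquad z(0)=0\in\R^r .
\end{equation}
It is \emph{feasible} on $[0,T]$ if every maximal closed-loop solution starting in $K\times\{0\}$ exists up to time $T$, keeps $x(t)$ in $\Omega$, and has $x(T)\in G$. The case $r=0$ is ordinary feedback. We allow dependence on time, as is natural on a finite horizon. A stationary policy needs at most one more memory state, used as a clock.

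Our most explicit results concern the systems
\begin{align}
\dot x&=\textstyle\sum_{i=1}^m u_i\,g_i(x), \label{eq:kin}\\
\dot x&=\textstyle\sum_{i=1}^m v_i\,g_i(x),\quad \dot v=u,\quad v(0)=0 . \label{eq:dyn}
\end{align}
Here the $g_i$ and their iterated Lie brackets span every tangent space. In \eqref{eq:dyn} we assume $m\ge2$, the task constrains only $x$, and $n$ denotes the dimension of $x$. These models include point robots, unicycles, cars and cars with trailers. Each single initial state can be steered safely to the goal, so any infeasibility is caused by continuity.

\section*{Results}

\subsection*{Two mechanisms of policy bifurcation}

The key quantity is the \emph{engulfing number} $e$ of the task. It is the least $r$ for which a smooth flow of $\Omega\times\R^r$ carries $K\times\{0\}$ into $G\times\R^r$.

\textbf{Exact criterion (Theorem~\ref{thm:exact}):} on all sufficiently long horizons, the least memory of a feasible continuous policy is $e$ for system \eqref{eq:kin}, and $\max(e-m,0)$ for system \eqref{eq:dyn}.

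The number $e$ is infinite exactly when $K$ cannot be continuously deformed into $G$ within $\Omega$. We call this \emph{tearing}. The condition of~\cite{zou} is a special case. When $0<e<\infty$, a deformation exists, but no flow of $\Omega$ achieves it. We call this \emph{linking}.

\subsection*{The memory needed to remove linking}

A \emph{cavity} of $K$ is a component of $\Omega\setminus K$ with compact closure in $\Omega$, that is, an obstacle-free pocket sealed off by initial states.

\textbf{Sharp memory bound (Theorems~\ref{thm:upper} and~\ref{thm:lower}):} let $n\ge4$. Among tasks with a goal ball and no cavity, the largest finite value of $e$ is exactly $n-2$. For all tasks, a finite $e$ is at most $n$. There are tasks among polyhedral obstacles in $\R^n$ with $\lfloor (n-5)/4\rfloor\le e<\infty$.

Thus no fixed number of recurrent states is enough for all dimensions. By the exact criterion, each velocity coordinate is worth precisely one memory state. A fully actuated robot of the form \eqref{eq:dyn} therefore needs bifurcation only because of tearing.

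\subsection*{General dynamics and the limits of topological tests}

A \emph{planner} assigns a feasible open-loop control to each initial state, continuously in that state.

\textbf{Feedback versus planning (Theorem~\ref{thm:general}):} consider a system with drift, bounded actions and a fixed horizon, under a standard accessibility condition. Suppose the initial states form a $k$-dimensional submanifold and $n+r\ge2k+2$. Then a feasible continuous policy with memory $r$ exists if and only if a planner exists. The threshold $2k+2$ cannot be lowered.

\textbf{Limits of topological tests (Theorem~\ref{thm:limits}):} the loop test of~\cite{zou} is exact in the plane and incomplete from dimension three onward. In $\R^4$ there are two homeomorphic tasks, of which only one requires a memoryless policy to bifurcate. For $n\ge4$, no algorithm decides whether bifurcation is required.

\section*{Discussion}

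The two mechanisms call for different remedies. Tearing defeats every architecture whose trajectories depend continuously on the initial state. It requires a discrete decision, such as the gate in the mixture policy of~\cite{zou}. Linking can be removed while keeping the policy smooth, by adding recurrent states or by commanding accelerations. Linking is not confined to thin initial sets: a sufficiently small compact neighborhood of $K$ has the same engulfing number.

The results concern existence. They do not bound Lipschitz constants or the cost of learning, and the extremal tasks are mathematical constructions. The linking argument uses continuous time, since a coarsely sampled controller can let trajectories cross. For general systems with drift, our criterion involves the feasible controls as well as the three sets. Finally, the value $n-2$ is attained on a manifold that is not an open subset of $\R^n$. For open subsets of $\R^n$ we determine the linear order of growth, but the best constant, between $1/4$ and $1$, remains open.

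\section*{Methods}

We use transversality, isotopy extension and Morse theory as in~\cite{hirsch,kosinski}. A \emph{domain} is a compact smooth submanifold of codimension zero, possibly with boundary. Corners are smoothed.

\subsection*{Continuous policies and isotopies}

\begin{definition}[Engulfing number]
\textnormal{An isotopy of a manifold is the flow $\psi_t$, $0\le t\le1$, of a smooth, compactly supported, time-dependent vector field. The engulfing number $e=e(\Omega,K,G)$ is the least $r\ge0$ for which an isotopy of $\Omega\times\R^r$ satisfies
\[
\psi_1(K\times\{0\})\subset G\times\R^r .
\]
If there is no such $r$, then $e=\infty$. A set is \emph{deformable into} $G$ if its inclusion is homotopic to a map with image in $G$.}
\end{definition}

If the inclusion above can be achieved for $r$, it can be achieved for all larger $r$, by extending the vector field and cutting it off.

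\begin{lemma}\label{lem:nec}
For any system, if a continuous policy with memory $r$ is feasible, then so is a smooth policy with memory $r$, and $e\le r$.
\end{lemma}

\begin{proof}
Take smooth policies converging locally uniformly to the given one. Suppose that infinitely many fail, the $i$th from $x_i\in K$. Pass to a subsequence with $x_i\to x$. By Kamke's theorem~\cite[Ch.~II, Thm.~3.2]{hartman}, a further subsequence of the solutions converges to a maximal solution of the original closed loop, uniformly on compact subintervals of its domain. That solution stays in $\Omega\times\R^r$ on $[0,T]$ and ends in $G\times\R^r$. Both sets are open, so the approximating solutions eventually succeed. This is a contradiction.

For a smooth feasible policy, the trajectories from $K\times\{0\}$ fill a compact subset of $\Omega\times\R^r$. Cutting off the closed-loop field outside this set and rescaling time gives the isotopy.
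\end{proof}

\subsection*{Realization of isotopies by feedback}

For system \eqref{eq:kin}, the next proof is an approximate, state-constrained form of the controllability theorem in~\cite{ac}. We treat \eqref{eq:dyn} by the saturation method of geometric control~\cite{jurdjevic}.

\begin{theorem}[Exact criterion]\label{thm:exact}
System \eqref{eq:kin} has a feasible continuous policy with memory $r$ on some horizon if and only if $e\le r$. For system \eqref{eq:dyn}, the condition is $e\le r+m$. When the condition holds, a smooth feasible policy exists for every sufficiently large $T$, and for every $T>0$ if $\mathcal U=\R^m$.
\end{theorem}

\begin{proof}
Necessity follows from Lemma~\ref{lem:nec}, applied for \eqref{eq:dyn} to the safe set $\Omega\times\R^m$.

For sufficiency, let $M=\Omega\times\R^r$ for \eqref{eq:kin} and $M=\Omega\times\R^m\times\R^r$ for \eqref{eq:dyn}. For now, allow unbounded actions and any horizon. Consider end maps of finite concatenations of smooth stationary feedbacks whose trajectories stay in $M$. Call a continuous map from an open subset of $M$ to $M$ \emph{attainable} if it is a uniform limit of such end maps on each compact subset. Attainable maps are closed under locally uniform limits. They are also closed under composition: approximate the second map on a compact neighborhood of the image under the first.

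Call a vector field attainable if all its forward flow maps $\phi_s$ are attainable. Positive multiples of attainable fields are attainable. The product formulas
\begin{align*}
\phi^{Y+Z}_s&=\lim_{N\to\infty}\big(\phi^Y_{s/N}\circ\phi^Z_{s/N}\big)^N,\\
\phi^{[Y,Z]}_s&=\lim_{N\to\infty}\big(\phi^{-Z}_{\eta}\circ\phi^{-Y}_{\eta}\circ\phi^Z_{\eta}\circ\phi^Y_{\eta}\big)^N,
\end{align*}
with $\eta=\sqrt{s/N}$, hold uniformly on compact subsets of the domain of the left side. Hence sums of attainable fields are attainable, and $[Y,Z]$ is attainable whenever $\pm Y$ and $\pm Z$ are.

Let $\mathcal E$ be the set of fields $Y$ such that $aY$ is attainable for every $a\in C^\infty(M)$. It is a $C^\infty(M)$-module. It is closed under brackets because
\[
a[Y,Z]=[Y,aZ]-(Ya)Z .
\]
For \eqref{eq:kin}, it contains each $g_i$ and each $\partial_{z_j}$ by definition.

For \eqref{eq:dyn}, put $Y_0=\sum v_ig_i$. If $Z$ has no $x$-component, then $Y_0+NZ$ is a closed-loop field. Dividing by $N$ and letting $N\to\infty$ shows that $Z$ is attainable. Thus all such $Z$ belong to $\mathcal E$. In particular, the map $v\mapsto Rv$ is attainable for every $R\in SO(m)$. Conjugating $Y_0$ by this map shows that $\sum(Rv)_ig_i$ is attainable. Since $m\ge2$, the diagonal matrices in $SO(m)$ sum to zero. Adding the fields for those other than the identity shows that $-Y_0$ is attainable. The identity
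\[
a\,g_i=[a\,\partial_{v_i},Y_0]+(Y_0a)\,\partial_{v_i}
\]
now gives $g_i\in\mathcal E$.

In both cases, the rank condition and a partition of unity show that $\mathcal E$ contains every compactly supported field. Approximating a time-dependent field by one that is piecewise constant in time shows that $\psi_1$ is attainable for every isotopy $\psi$. Since the goal is open, some piecewise smooth policy is feasible.

Smooth its switching times and cut it off outside a compact set, which makes it bounded. Then slow it down by a factor $L$. For \eqref{eq:kin}, use $L^{-1}(\pi,\kappa)(t/L,x,z)$. For \eqref{eq:dyn}, use
\[
u=L^{-2}\pi(t/L,x,Lv,z),\quad \dot z=L^{-1}\kappa(t/L,x,Lv,z).
\]
The paths of $x$ are unchanged, and the actions lie in $\mathcal U$ for large $L$. If $\mathcal U=\R^m$, any $L>0$ is allowed.
\end{proof}

\subsection*{Upper bounds on memory}

We start with a form of the classical fact that homotopy implies isotopy in high codimension.

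\begin{lemma}\label{lem:thin}
Let $W$ be a domain in a $q$-manifold $M$, built from handles of index at most $k$, where $2k+2\le q$. If $W$ is deformable into an open set $G'$, then an isotopy of $M$ carries $W$ into $G'$.
\end{lemma}

\begin{proof}
We use the Smale--Hirsch theorem in equal dimensions~\cite{phillips}. For a source manifold with no closed component, it says that the differential is a weak homotopy equivalence from the space of immersions to the space of fiberwise isomorphisms of tangent bundles.

Cover the deformation by fiberwise isomorphisms $TW\to TM$, starting with the identity. Apply the theorem with target $G'$ to the final one, and then with target $M$ to the resulting path. This gives a smooth family of immersions $j_t:W\to M$, equal to the inclusion for small $t$, with $j_1(W)\subset G'$.

Choose a Morse function for the handle decomposition whose descending flow points inward along $\partial W$. Its maximal invariant set $\Sigma$ is compact and is a finite union of submanifolds of dimension at most $k$. The flow pushes $W$ into any neighborhood of $\Sigma$.

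Triples $(x,y,t)$ with $x\ne y$ in $\Sigma$ form a set of dimension at most $2k+1<q$. By transversality, a small perturbation of the family, fixed near $t=0$, makes every $j_t$ injective on $\Sigma$. By compactness, all the immersions $j_t$ are then embeddings on one neighborhood of $\Sigma$. Push $W$ into this neighborhood, follow $j_t$, and apply isotopy extension.
\end{proof}

\begin{theorem}[Sufficient memory]\label{thm:upper}
The number $e$ is finite if and only if $K$ is deformable into $G$ within $\Omega$. In that case:
\begin{enumerate}[(a)]
\item $e\le n$.
\item If $K$ is a closed $k$-dimensional submanifold, then $e\le\max(0,2k+2-n)$.
\item If $n\ge4$, $G$ is a ball and $K$ has no cavity, then $e\le n-2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Projecting an isotopy to $\Omega$ gives a deformation. Conversely, suppose $K$ is deformable into $G$. Since $\Omega$ is a neighborhood retract and $G$ is open, the deformation extends to a domain $N$ containing $K$ in its interior.

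(a) If $N=\Omega$, then $\Omega$ is a closed manifold. A map homotopic to the identity is then onto, so $G=\Omega$ and $e=0$. Otherwise every component of $N$ has boundary, and $N$ can be built from handles of index at most $n-1$. Apply Lemma~\ref{lem:thin} to $N\times D^n\subset\Omega\times\R^n$.

(b) Apply Lemma~\ref{lem:thin} to a closed tubular neighborhood of $K\times\{0\}$.

(c) Here $N$ is null-homotopic in $\Omega$, and $\Omega$ is noncompact. We will enlarge a thickening of $N$ to a null-homotopic domain that needs no handles of index $n-1$.

\emph{Step 1: the top cohomology of $N$ can be made to vanish.} The manifold $\Omega\setminus\operatorname{int}N$ has finitely many components. Since $K$ has no cavity, each compact component can be joined to a noncompact one by an arc avoiding $K$. Remove thin tubes around these arcs from $N$. Every component $C$ of the new exterior is noncompact, so $H^n(C,\partial C;\Z)=0$. By excision, $H^n(\Omega,N;\Z)=0$. The restriction map
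\[
H^{n-1}(\Omega;\Z)\to H^{n-1}(N;\Z)
\]
is therefore onto. It is also zero, because $N$ is null-homotopic. Since $N$ has no closed component, we obtain
\begin{equation}\label{eq:vanish}
H^i(N;\Z)=0\qquad\text{for all } i\ge n-1 .
\end{equation}

\emph{Step 2: removing the fundamental group.} Put $M=\Omega\times\R^{n-2}$, of dimension $q=2n-2\ge6$, and $W_0=N\times D^{n-2}$. Let $W'\subset M$ be any domain built from handles of index at most $n-1$, such as $W_0$. Its dual handles have index at least $q-(n-1)\ge3$. Hence both pairs
\begin{equation}\label{eq:pairs}
(W',\partial W')\quad\text{and}\quad(M,\,M\setminus\operatorname{int}W')
\end{equation}
are $2$-connected.

Extend the inclusion of $W_0$ to a map of its cone into $M$. Join the components of $W_0$ by images of paths through the cone point, with endpoints on $\partial W_0$. By \eqref{eq:pairs} and general position, these paths are homotopic relative to their endpoints to disjoint embedded arcs in the exterior. Attaching $1$-handles along them gives a connected domain $W_1$. It is null-homotopic in $M$, since its inclusion factors through the cone up to homotopy.

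Next choose disjoint circles in $\partial W_1$ that normally generate $\pi_1(W_1)$. A null-homotopy of $W_1$ fills them with discs. In the same way, move these discs relative to their boundaries to disjoint embedded discs in the exterior, and attach $2$-handles along them. The resulting domain $W$ is simply connected and null-homotopic in $M$. By \eqref{eq:pairs}, $\partial W$ is also simply connected. Only handles of index at most two were added, so \eqref{eq:vanish} gives $H^i(W;\Z)=0$ for $i\ge n-1$.

\emph{Step 3: cancelling handles.} We use Smale's minimal handle theorem~\cite{smale}, \cite[Ch.~VIII]{kosinski}. A compact simply connected manifold of dimension at least six with simply connected boundary has a decomposition with $b_i+t_i+t_{i-1}$ handles of index $i$. Here $b_i$ is the rank of $H_i$, and $t_i$ is the least number of generators of its torsion subgroup.

By universal coefficients, $H_i(W;\Z)=0$ for $i\ge n-1$, and $H_{n-2}(W;\Z)$ is free. So $W$ can be built from handles of index at most $n-2$. Since $2(n-2)+2=q$, Lemma~\ref{lem:thin} carries $W\supset K\times\{0\}$ into $G\times\R^{n-2}$.
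\end{proof}

\subsection*{Lower bounds on memory}

Whenever two trajectories reach the same physical state at the same time, their memories must differ. The difference changes sign when the two are exchanged. A policy with memory $r$ thus gives an odd map from the set of coinciding pairs to the sphere $S^{r-1}$. We construct tasks in which a Borsuk--Ulam obstruction forbids this map, however the trajectories are chosen.

Odd maps of this kind are a standard tool in the theory of projected embeddings~\cite{melikhov}. The homology class used below is a higher-dimensional relative of the Freedman--Quinn invariant of surfaces in $4$-manifolds~\cite{st}, and of the double-point invariants of Dax~\cite{dax}. In this subsection, all homology and cohomology has coefficients in $\Z/2$.

\begin{lemma}[Linking that survives $r$ extra dimensions]\label{lem:link}
Let $w\in H^1(\Omega)$ classify a double cover $p:\tilde\Omega\to\Omega$ and a line bundle $\lambda$. Let $B\subset\Omega$ be a closed $b$-dimensional submanifold, where $n=b+2d+1$ and $d\ge1$. Put $k=b+d$ and assume:
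\begin{enumerate}
\item the normal bundle of $B$ is $\R^d\oplus\lambda^{\oplus(d+1)}$;
\item $\tilde B=p^{-1}(B)$ is connected, and $p:\tilde B\to\Omega$ is null-homotopic;
\item $\Omega$ is homotopy equivalent to a finite complex of dimension at most $k$;
\item $w^r\cap[B]\ne0$ in $H_{b-r}(\Omega)$.
\end{enumerate}
Then, for every goal ball $G$, some closed $k$-dimensional submanifold $K$ satisfies $r<e(\Omega,K,G)<\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1: two candidate initial sets.} Let $\tau$ be the deck involution. By condition 1, the preimage of a tubular neighborhood of $B$ is $\tilde B\times\R^d\times\R^d\times\R$, with
\[
\tau(\beta,a,a',c)=(\tau\beta,a',a,-c).
\]
Let $N=\tilde B\times S^d$, and write points of $S^d$ as $(a,c)\in\R^d\times\R$. For $|s|\le1$, define embeddings $\sigma_s:N\to\tilde\Omega$ by
\[
\sigma_s(\beta,a,c)=(\beta,\,a,\,0,\,c+1+s/2).
\]
The equation $\sigma_s(\beta,a,c)=\tau\sigma_s(\beta',a',c')$ reads
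\begin{equation}\label{eq:cross}
\beta=\tau\beta',\quad a=a'=0,\quad c+c'+2+s=0 .
\end{equation}
It forces $c=c'=-1$ and $s=0$. These equations are transverse, as one sees by varying $\beta,a,a',s$. Their solution set is a copy of $\tilde B$.

In particular, $K_\pm=p\sigma_{\pm1}(N)$ are embedded submanifolds. Each is null-homotopic by condition 2, so each has a finite engulfing number. Suppose, for a contradiction, that both numbers are at most $r$.

\emph{Step 2: a homotopy between constant maps.} Concatenate the following five homotopies of maps $N\to\Omega$:
\begin{enumerate}[(i)]
\item the reverse of a contraction inside $G$;
\item the reverse of the projected isotopy for $K_-$;
\item $p\sigma_s$, with $s$ running from $-1$ to $1$;
\item the projected isotopy for $K_+$;
\item a contraction inside $G$.
\end{enumerate}
Reparametrize near the junctions to make the result smooth. Lift it to $\gamma_t:N\to\tilde\Omega$, $0\le t\le1$, so that the lift agrees with $\sigma_s$ during (iii). The maps $\gamma_0$ and $\gamma_1$ are constant. Define
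\[
Z=\{(x,y,t)\in N\times N\times[0,1]:\gamma_t(x)=\tau\gamma_t(y)\}.
\]
The exchange of $x$ and $y$ acts freely on $Z$.

During (i) and (v), the connected set $\gamma_t(N)$ lies in one sheet over $G$, so these stages contribute nothing to $Z$. Hence $Z=Z_0\sqcup Z_1$, where $Z_0\cong\tilde B$ comes from \eqref{eq:cross} and the compact set $Z_1$ comes from (ii) and (iv).

During those two stages, let $z_t:N\to\R^r$ be the memory coordinate of the isotopy. Extend it continuously to all $t$. On $Z_1$ we have $x\ne y$ and $p\gamma_t(x)=p\gamma_t(y)$. Injectivity of the isotopies gives
\begin{equation}\label{eq:odd}
\zeta(x,y,t):=z_t(x)-z_t(y)\ne0\quad\text{on and near }Z_1 .
\end{equation}
If $r=0$, this says that $Z_1$ is empty.

\emph{Step 3: the total coincidence class is zero.} A bar will denote the quotient by the exchange of the two factors. Put
\[
Q=N\times N\times[0,1],\qquad P=\tilde\Omega\times\tilde\Omega,
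\]
and let $F(x,y,t)=(\gamma_t(x),\gamma_t(y))$. Let $Q_0$ consist of the points of $Q$ with $x=y$ or $t\in\{0,1\}$. Then $F$ maps $Q_0$ into the diagonal $\Delta\subset P$.

The set $A=\{(\xi,\tau\xi)\}\subset P$ is disjoint from $\Delta$, and $Z=F^{-1}(A)$. Its quotient $\bar A$ is closed in $\bar P$ and is a submanifold of codimension $n$ in $\bar P\setminus\bar\Delta$. The cover $A\to\bar A$ is a copy of $\tilde\Omega\to\Omega$.

The map $\bar F$ is transverse to $\bar A$ along $\bar Z_0$. Perturb it in a small neighborhood of $\bar Z_1$ to make it transverse everywhere. Both quotients are manifolds there, and the perturbation lifts to the double covers. We keep the same notation. Property \eqref{eq:odd} persists. Now $\bar Z_0$ and $\bar Z_1$ are closed manifolds of dimension $2k+1-n=b$, and $\bar F$ identifies $\bar Z_0$ with $B\subset\Omega$.

The pair $(\bar Q,\bar Q_0)$ is a compact polyhedral pair whose difference is a $(2k+1)$-manifold without boundary. It therefore has a relative fundamental class, which $\bar F$ maps into $H_{2k+1}(\bar P,\bar\Delta)$. This group is zero. Indeed, symmetric squares respect homotopy equivalences and diagonals, so by condition 3 the pair $(\bar P,\bar\Delta)$ has the homotopy type of a pair of dimension at most $2k$.

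Consider the intersection homomorphism
\[
H_{2k+1}(\bar P,\bar\Delta)\to H_{2k+1}(\bar P,\bar P\setminus\bar A)\cong H_b(\bar A),
\]
where the last map is excision followed by the Thom isomorphism. By transversality, it sends the image of the fundamental class to $\bar F_*[\bar Z]$. Consequently,
\begin{equation}\label{eq:class}
[B]=\bar F_*[\bar Z_1]\quad\text{in }H_b(\Omega).
\end{equation}

\emph{Step 4: the contradiction.} If $r=0$, then \eqref{eq:class} already contradicts condition 4. Otherwise, the odd map $\zeta/|\zeta|$ induces a map $\bar Z_1\to\RP^{r-1}$ classifying the cover $Z_1\to\bar Z_1$. The class of this cover is $\bar F^*w$, so $(\bar F^*w)^r=0$. By \eqref{eq:class},
\[
w^r\cap[B]=\bar F_*\big((\bar F^*w)^r\cap[\bar Z_1]\big)=0,
\]
which again contradicts condition 4. Hence one of $K_\pm$ has $e>r$.
\end{proof}

\begin{theorem}[Necessary memory]\label{thm:lower}
The following tasks exist, each with a goal ball and no cavity.
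\begin{enumerate}[(a)]
\item For every $n\ge4$, a task on an $n$-manifold with $e=n-2$, in which $K$ is a closed submanifold of dimension $n-2$.
\item For every $n\ge9$, a task in which $\Omega$ is the interior of a finite polyhedron in $\R^n$ and
\[
\lfloor(n-5)/4\rfloor\le e\le n-2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In both constructions, $\Omega$ is noncompact and $K$ has codimension at least two. So there is no cavity, and Theorem~\ref{thm:upper}(c) gives the upper bounds.

(a) Let $\lambda$ be the tautological line bundle over $\RP^{n-2}$, and let $\Omega$ be the total space of $\R\oplus\lambda$. Take $w=w_1(\lambda)$ and $B=\RP^{n-3}$. The normal bundle of $B$ is $\R\oplus\lambda\oplus\lambda$, so $d=1$ and $k=n-2$. The sphere $\tilde B=S^{n-3}$ is connected and contracts in $S^{n-2}$. The class $w^{n-3}\cap[B]$ is that of a point. Lemma~\ref{lem:link} with $r=n-3$ gives $e\ge n-2$.

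(b) Let $j=\lfloor(n-5)/4\rfloor\ge1$. Choose $b\in\{2j,2j+1\}$ with $n-b$ odd, and write $n=b+2d+1$. Then $n\ge2b+3$ and $d\ge1$. We use two facts about vector bundles over an $s$-dimensional complex~\cite{husemoller}. Every stable class has a representative of each rank at least $s$. Stably isomorphic bundles of the same rank greater than $s$ are isomorphic.

Choose a bundle $\xi$ of rank $b-j\ge j$ over $\RP^j$ such that
\[
\xi\oplus T\RP^j\oplus\lambda^{\oplus(d+1)}
\]
is stably trivial. Let $B$ be the unit sphere bundle of $\xi\oplus\R$, and pull $\lambda$ back to $B$. This is a closed $b$-manifold, and $TB\oplus\lambda^{\oplus(d+1)}$ is stably trivial. The sphere bundle has a section, so $w_B=w_1(\lambda)$ satisfies $w_B^j\ne0$. The double cover $\tilde B$ is an $S^{b-j}$-bundle over $S^j$ and is therefore connected.

Let $Y$ be the mapping cone of $\tilde B\to B$, which is the Thom space of $\lambda$. It is a finite complex of dimension $b+1$, and $\tilde B\to Y$ is null-homotopic. Its Thom class $w$ restricts to $w_B$. By Poincar\'e duality, choose $\alpha\in H^{b-j}(B)$ with $\langle w_B^j\alpha,[B]\rangle=1$. The image $\hat\alpha$ of $\alpha$ under the Thom isomorphism restricts to $w_B\alpha$. Hence $\langle w^{j-1}\hat\alpha,[B]\rangle=1$, so $w^{j-1}\cap[B]\ne0$ in $H_*(Y)$.

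Since $n\ge2\dim Y+1$, the complex $Y$ embeds piecewise linearly in $\R^n$. Let $\Omega\simeq Y$ be the interior of a regular neighborhood. Homotope $B\to\Omega$ to a smooth embedding. Its normal bundle is stably $\lambda^{\oplus(d+1)}$ and has rank $2d+1>b$. It is therefore $\R^d\oplus\lambda^{\oplus(d+1)}$. Finally, $\dim Y\le b+d$. Lemma~\ref{lem:link} with $r=j-1$ gives $e\ge j$.
\end{proof}

\subsection*{Systems with drift and a fixed horizon}

Fix $T$. A control in $C([0,T],\mathcal U)$ is \emph{feasible from $x$} if its trajectory stays in $\Omega$ and ends in $G$. This is an open condition on the pair of state and control. A planner is a continuous map from $K$ to $C([0,T],\mathcal U)$ that selects feasible controls.

\begin{definition}[Regular system]
\textnormal{The system is regular on $K$ if there is a compact $\mathcal U_0\subset\mathcal U$ with the following property. For every small $\delta>0$, some smooth control $[0,\delta]\to\mathcal U_0$ gives a controllable linearization along the trajectory from every $x\in K$.}
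\end{definition}

Real-analytic systems satisfying the strong accessibility rank condition are regular, by Sontag's theorem on universal nonsingular controls~\cite{sontag}. Part (b) below extends to families a general-position idea of Coron~\cite{coron}. Part (c) is a selection argument of a known type~\cite{uspenskij}.

\begin{theorem}[Feedback versus planning]\label{thm:general}
If a continuous policy with any memory is feasible, then a planner exists. Conversely:
\begin{enumerate}[(a)]
\item If $\Omega\subset\R^n$, a planner yields a smooth feasible policy with memory $n$.
\item Let $K$ be a compact $k$-dimensional submanifold, possibly with boundary, on which the system is regular. If $n+r\ge2k+2$, a planner yields a smooth feasible policy with memory $r$. For every $k\ge2$, this can fail when $n+r=2k+1$.
\item If $K$ is a compact $k$-dimensional submanifold and the feasible controls from each $x\in K$ form a nonempty $(k-1)$-connected space, then a planner exists.
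\end{enumerate}
In (a) and (b), for any continuous reward, the return can be made uniformly as close as desired to that of the planner.
\end{theorem}

\begin{proof}
The smooth policy of Lemma~\ref{lem:nec} generates a planner.

For the converses, treat $\dot z$ as an additional control. Suppose a smooth family of feasible controls produces maps $E_t:x(0)\mapsto(x(t),z(t))$ that are embeddings of a compact manifold for all $t$. The controls are then smooth functions on the embedded set $\{(t,E_t(x))\}$. Since $\mathcal U$ is convex, a partition of unity extends them to a smooth policy with the same trajectories. It suffices to construct such a family.

(a) Extend and smooth the planner on a small domain around $K$, and take $z(t)=t\,x(0)$. The first coordinate makes $E_0$ an embedding, and the second makes $E_t$ an embedding for $t>0$.

(b) Enlarge $K$ slightly across its boundary and smooth the planner. Replace it on $[0,\delta]$ by the control from the definition of regularity, and interpolate smoothly on $[\delta,2\delta]$. For small $\delta$, feasibility is preserved. Set $\dot z=0$. On $[0,\delta]$ the control does not depend on $x$, so $E_t$ is an embedding for $t\le\delta$.

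By compactness, there is a finite-dimensional space $\mathcal P$ of smooth variations of $(u,\dot z)$, supported in $(0,\delta)$, on which the derivative of $E_\delta(x)$ is onto for every $x$. The same holds for every $t\ge\delta$, because the later open-loop flow has an invertible derivative.

Embed $K$ in a Euclidean space. Add the variation $\theta(x)$ to the control from $x$, where $\theta$ is a small affine map into $\mathcal P$. All the preceding properties persist. An affine map can take arbitrary values at two distinct points. It can also vanish at a point while having an arbitrary derivative along a given nonzero vector. Hence, for $t\ge\delta$, each of the equations
\[
E_t(x)=E_t(y)\ \ (x\ne y),\qquad DE_t(x)v=0\ \ (|v|=1)
\]
is transverse when $\theta$ is included among the variables. Each imposes $n+r$ conditions, on $2k+1$ and $2k$ other variables respectively. By Sard's theorem, for almost every $\theta$ neither has a solution. Every $E_t$ is then an embedding.

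For sharpness, use Theorem~\ref{thm:lower}(a) with $n=k+2$, and system \eqref{eq:kin} with fields $g_i$ that span each tangent space and $\mathcal U=\R^m$. This system is regular and has a planner. It needs $r\ge k$, that is, $n+r\ge2k+2$.

In both constructions, the actions stay in a fixed compact set and change arbitrarily little in $L^1$, uniformly in $x$. This proves the statement about returns.

(c) For $i=0,\dots,k$, we choose a finite set $\mathcal F_i$ of singular $i$-simplices in the space of controls. Each simplex $\sigma$ comes with an open set $O_\sigma\subset K$ such that all controls in $\sigma$ are feasible from all points of $\overline{O_\sigma}$. For $i=0$, we require these open sets to cover $K$. For $i>0$, whenever $\sigma_0,\dots,\sigma_i\in\mathcal F_{i-1}$ form the boundary of a simplex, we require $\bigcap_l\overline{O_{\sigma_l}}$ to be covered by sets $O_\sigma$ with $\sigma\in\mathcal F_i$ filling that boundary. Connectivity provides a filling at each point. Openness and compactness reduce these to finitely many.

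Take an ordered triangulation of $K$ whose closed stars are smaller than the Lebesgue numbers of all these covers. By induction on dimension, assign to each simplex a filling $\sigma$ of its previously assigned faces, such that its closed star lies in $O_\sigma$. This is possible because its star lies in the stars of all its faces. The assignments fit together to form a planner.
\end{proof}

For example, take a regular system with at least four states and a segment of individually feasible initial states. By (b) and (c), bifurcation can be necessary only if the feasible controls from some initial state form a disconnected set. This proves, in that setting, the connection between bifurcation and multimodality suggested in~\cite{zou}.

\subsection*{Scope of topological tests}

The last theorem combines the engulfing number with classical results. By Theorem~\ref{thm:exact}, each statement about $e$ is a statement about the policies of every system \eqref{eq:kin}.

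\begin{theorem}[Limits of topological tests]\label{thm:limits}
\leavevmode
\begin{enumerate}[(a)]
\item Let $\Omega\subset\R^2$, let $K$ be a domain or a polyhedron, and suppose every loop in $G$ contracts in $\Omega$. If every loop in $K$ contracts in $\Omega$, then $e=0$. Otherwise $e=\infty$.
\item In $\R^3$, both $e=1$ and $e=\infty$ occur for tasks with a goal ball in which every loop in $K$ contracts in $\Omega$.
\item Let $G$ be a ball. Then $e=0$ for every compact $K$ if and only if $\Omega$ is diffeomorphic to $\R^n$. For $n\ge4$, $e\le1$ for every compact $K$ if and only if $\Omega$ is contractible.
\item There are two tasks in $\R^4$, with $e=1$ and $e=0$, whose triples $(\Omega,K,G)$ are homeomorphic.
\item For each $n\ge4$, there are a polyhedral $\Omega\subset\R^n$ and a goal ball for which no algorithm decides whether $e=0$, given a closed curve $K$ as a trigonometric polynomial with rational coefficients. The same holds for deciding whether $e<\infty$.
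\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $e<\infty$, every loop in $K$ deforms into $G$ and so contracts. Conversely, suppose all loops in $K$ contract. Take a domain $N\subset\Omega$ that deformation retracts onto $K$. Each boundary circle of $N$ has winding number zero about every point outside $\Omega$, so it bounds a disc in $\Omega$. The maximal such discs are disjoint and cover $N$. An isotopy shrinks them and moves them into $G$.

(b) A sphere surrounding a round obstacle is not null-homotopic, so it has $e=\infty$. For the other value, let the obstacle and $K$ be the two components of the Whitehead link. The obstacle is unknotted and the linking number is zero, so $K$ is null-homotopic. Theorem~\ref{thm:upper}(b) gives $e\le1$. If $e=0$, then $K$ lies inside a smooth closed ball in $\Omega$, whose boundary splits the link. The Whitehead link is not split~\cite{rolfsen}, so $e=1$.

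(c) In a Euclidean space, an isotopy carries any compact set into any nonempty open set. Conversely, if $e=0$ for every $K$, then each compact set lies in an open set diffeomorphic to $\R^n$. The Brown--Stallings theorem says that a manifold with this property is diffeomorphic to $\R^n$~\cite{milnor}. This is also the tool used in~\cite{wilson}.

If $e<\infty$ for every $K$, all homotopy groups of $\Omega$ vanish, so $\Omega$ is contractible. If $\Omega$ is contractible and $n\ge4$, then $\Omega\times\R$ is diffeomorphic to $\R^{n+1}$ by Stallings~\cite{stallings}. Hence $e\le1$.

(d) There is an open set $\Omega\subset\R^4$ that is homeomorphic but not diffeomorphic to $\R^4$~\cite{df}. Choose a goal ball in it. By (c), some compact $K$ has $e=1$. A homeomorphism $\Omega\to\R^4$ turns this into a task without obstacles, which has $e=0$.

(e) Fix a finitely presented group with unsolvable word problem~\cite{rotman}. Every finite $2$-complex is homotopy equivalent to a polyhedron in $\R^4$~\cite{dr}, so some polyhedron in $\R^n$ has this fundamental group. Let $\Omega$ be a connected open polyhedral neighborhood that retracts onto it. The group then injects into $\pi_1(\Omega)$.

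Fix rational polygonal loops for the generators. From a word, form the corresponding loop and search for an embedded rational trigonometric curve $K$ close enough to be homotopic to it. Such curves are dense and both requirements can be verified, so the search terminates. By Theorem~\ref{thm:upper}, $e=0$ if the word is trivial and $e=\infty$ otherwise.
\end{proof}

\begin{thebibliography}{99}

\bibitem{zou} W.~Zou, Y.~Lyu, J.~Li, Y.~Yang, S.~E. Li, J.~Duan, X.~Zhan, J.~Liu, Y.~Zhang, and K.~Li, ``Policy bifurcation in safe reinforcement learning,'' arXiv:2403.12847, 2024.

\bibitem{wilson} F.~W. Wilson, ``The structure of the level surfaces of a Lyapunov function,'' \emph{J. Differential Equations}, vol.~3, 1967.

\bibitem{kk} M.~D. Kvalheim and D.~E. Koditschek, ``Necessary conditions for feedback stabilization and safety,'' arXiv:2106.00215, 2021.

\bibitem{desa} M.~de~Sa and A.~D. Ames, ``Topological obstructions to the existence of control barrier functions,'' arXiv:2603.18422, 2026.

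\bibitem{soh} H.~Soh and E.~Lim, ``Action hallucination in generative vision-language-action models,'' arXiv:2602.06339, 2026.

\bibitem{farber} M.~Farber, ``Topological complexity of motion planning,'' \emph{Discrete Comput. Geom.}, vol.~29, 2003.

\bibitem{ms} R.~Montgomery and R.~Sanfelice, ``Hybrid control, Morse theory and Ivan Kupka,'' NSF Public Access Repository, no.~10594194.

\bibitem{jm} W.~Jongeneel and E.~Moulay, \emph{Topological Obstructions to Stability and Stabilization}. Springer, 2023.

\bibitem{cp} J.-M. Coron and L.~Praly, ``Adding an integrator for the stabilization problem,'' \emph{Systems Control Lett.}, vol.~17, 1991.

\bibitem{dupont} E.~Dupont, A.~Doucet, and Y.~W. Teh, ``Augmented neural ODEs,'' in \emph{NeurIPS}, 2019.

\bibitem{zhang} H.~Zhang, X.~Gao, J.~Unterman, and T.~Arodz, ``Approximation capabilities of neural ODEs and invertible residual networks,'' in \emph{ICML}, 2020.

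\bibitem{ac} A.~A. Agrachev and M.~Caponigro, ``Controllability on the group of diffeomorphisms,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~26, 2009.

\bibitem{hirsch} M.~W. Hirsch, \emph{Differential Topology}. Springer, 1976.

\bibitem{kosinski} A.~A. Kosinski, \emph{Differential Manifolds}. Academic Press, 1993.

\bibitem{hartman} P.~Hartman, \emph{Ordinary Differential Equations}, 2nd~ed. SIAM, 2002.

\bibitem{jurdjevic} V.~Jurdjevic, \emph{Geometric Control Theory}. Cambridge University Press, 1997.

\bibitem{phillips} A.~Phillips, ``Submersions of open manifolds,'' \emph{Topology}, vol.~6, 1967.

\bibitem{smale} S.~Smale, ``On the structure of manifolds,'' \emph{Amer. J. Math.}, vol.~84, 1962.

\bibitem{melikhov} S.~A. Melikhov, ``Sphere eversions and realization of mappings,'' \emph{Proc. Steklov Inst. Math.}, vol.~247, 2004.

\bibitem{st} R.~Schneiderman and P.~Teichner, ``Homotopy versus isotopy: spheres with duals in 4-manifolds,'' \emph{Duke Math. J.}, vol.~171, 2022.

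\bibitem{dax} J.-P. Dax, ``\'Etude homotopique des espaces de plongements,'' \emph{Ann. Sci. \'Ecole Norm. Sup.}, vol.~5, 1972.

\bibitem{husemoller} D.~Husemoller, \emph{Fibre Bundles}, 3rd~ed. Springer, 1994.

\bibitem{sontag} E.~D. Sontag, ``Universal nonsingular controls,'' \emph{Systems Control Lett.}, vol.~19, 1992.

\bibitem{coron} J.-M. Coron, ``On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law,'' \emph{SIAM J. Control Optim.}, vol.~33, 1995.

\bibitem{uspenskij} V.~V. Uspenskij, ``A selection theorem for C-spaces,'' \emph{Topology Appl.}, vol.~85, 1998.

\bibitem{rolfsen} D.~Rolfsen, \emph{Knots and Links}. Publish or Perish, 1976.

\bibitem{milnor} J.~Milnor, ``Differential topology,'' in \emph{Lectures on Modern Mathematics}, vol.~II. Wiley, 1964.

\bibitem{stallings} J.~Stallings, ``The piecewise-linear structure of Euclidean space,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~58, 1962.

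\bibitem{df} S.~De~Michelis and M.~H. Freedman, ``Uncountably many exotic $\R^4$'s in standard 4-space,'' \emph{J. Differential Geom.}, vol.~35, 1992.

\bibitem{rotman} J.~J. Rotman, \emph{An Introduction to the Theory of Groups}, 4th~ed. Springer, 1995, ch.~12.

\bibitem{dr} A.~N. Drani\v{s}nikov and D.~Repov\v{s}, ``Embedding up to homotopy type in Euclidean space,'' \emph{Bull. Austral. Math. Soc.}, vol.~47, 1993.

\end{thebibliography}

\end{document}
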